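# Minimax Aggregation of Uncensored and Censored Observations under an Unknown Shared Frailty

Claude

*Autonomous unpublished manuscript*

**Abstract**—A lifetime and its right-censoring time share a frailty whose distribution is unknown. Besides a right-censored sample of size $n$, a reference sample of size $n_*$ is available, for instance an extra sample of censoring times. We assume that uncensored and censored observations occur at comparable rates from time zero, and we estimate on an interval that stays away from the right tail. With $N=\min(n,n_*)$, the minimax rate for the survival function is $N^{-s/(2s+1)}$ if the frailty has a bounded moment of order $1+s$. It is $(\ln N)^{(1+\gamma)/(2\gamma)}N^{-1/2}$ if the frailty has a bounded exponential moment of order $\gamma\in(0,1]$. No smoothness of the margins is required. For an $\alpha$-fold differentiable density, under an exponential moment or $s>\alpha$, a reference sample of size $o(n)$ suffices to attain the sharp minimax constant of an oracle who knows the frailty distribution. Under an exponential moment we also find the smallest order of $n_*$ that preserves the classical rate.

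## 1. INTRODUCTION

Let $T$ be a lifetime, let $C$ be its censoring time, and suppose that we observe $n$ independent copies of $(V,\Delta):=(\min(T,C),I(T\le C))$. Efromovich [7] asks what the censored observations add to the uncensored ones. If $T$ and $C$ are independent, an oracle who knows the distribution of $C$ can estimate the distribution of $T$ from either subsample. For the density, the censored subsample is ill-posed and the uncensored one is already efficient. That paper also recommends collecting an extra sample from $C$.

Two consistent estimates are one more than the oracle needs. We spend the surplus on removing the assumption of independence. Suppose that

$$
\mathbb P(T>t,\,C>c)=\mathbb E\exp\{-W[z^T(t)+z^C(c)]\},\tag{1}
$$

where the frailty $W>0$ is unobserved. Its distribution and the nondecreasing functions $z^T,z^C$ are unknown. Independence is the case $W=1$. In the centrifuge example of [7], $W$ could be an unrecorded load that wears both the blades and the bearings.

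Both subsamples now matter, even to the oracle. For example, let the left side of (1) equal $(1+t+c)^{-1}$. Then the survival functions are $S^T(t)=S^C(t)=(1+t)^{-1}$, and each subsample has subdensity $(1+2t)^{-2}$. Keep $S^C$ and assume independence. On $[0,1]$, the censored subdensity is then reproduced by $S^T(t)=(1+t)^2/(1+2t)^2$, and the uncensored one by the density $f^T(t)=(1+t)/(1+2t)^2$. Both answers are wrong, and their disagreement reveals the dependence.

We determine how accurately this disagreement can be converted into an estimate, under the overlap conditions of Assumption 2 below and away from the right tail. For the survival function, the unknown frailty has a price that is set by the tail of $W$. For the density it has no first-order price, provided that this tail is light enough and the extra sample is large enough. The extra sample may still be negligible relative to $n$.

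Sections 2 and 3 treat the survival function and the density. Each reviews the literature and then presents lower bounds and estimators. Section 4 contains the proofs and Section 5 the conclusions.

## 2. SURVIVAL FUNCTION ESTIMATION

### 2.1. Literature Review

The law of $(V,\Delta)$ does not identify $S^T$ under unrestricted dependence [21]. If the copula is known, one can use the copula-graphic estimator of Zheng and Klein [23], which is explicit for Archimedean copulas [16]. Frailty models belong to this class [14]. A known distribution of $C$ is standard in relative survival, where it comes from life tables. The recent nonparametric treatment of dependence in that setting [13] assumes a known copula.

Unknown parametric copulas have been identified through parametric margins [3] and exclusion restrictions [11]. Schwarz, Jongbloed, and Van Keilegom [18] use known margins. With only one known margin, they treat parametric families and independent $V$ and $\Delta$. The closest work is Tedesco [20], who identifies and estimates a nonparametric Archimedean generator and both margins using one excluded covariate, which may be categorical. The design below is of this kind, and we do not claim its identifiability as new.

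Identification by iterating towards time zero is familiar from mixed proportional hazards models [1, 8]. Moment-dependent rates for a Weibull mixture were obtained by Ishwaran [12]. To our knowledge, the literature does not contain the minimax rates for the present problem.

### 2.2. Asymptotic Theory and Methodology

A *generator* is a convex function $\Phi:[0,1)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(1-)=\infty$. We require that $\rho:=\Phi'$ be continuous on $[0,1)$ and continuously differentiable on $(0,1)$, with $\rho(0)=1$. In particular, $\rho$ is nondecreasing and $\rho\ge1$.

**Assumption 1.** *The distribution functions $F^T,F^C$ are continuous and vanish at zero, and for some generator*

$$
\mathbb P(T>t,\,C>c)=1-\Phi^{-1}\big(\Phi(F^T(t))+\Phi(F^C(c))\big).\tag{2}
$$

*An independent reference sample consists of $n_*$ copies of $(V^*,\Delta^*)$. It is generated by a pair $(T^*,C^*)$ that satisfies the same conditions with the same $\Phi$ and $F^C$. The lifetime $T^*$ may be infinite.*

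If $T^*=\infty$, the reference sample is a *direct* sample from $C$. It may also be a second study arm whose treatment affects neither the censoring distribution nor the copula. Set $N:=\min(n,n_*)$. An oracle who knows $F^C$ can simulate a direct sample, and for the oracle we set $N:=n$.

Model (1), normalized by $\mathbb EW=1$, has the form (2) with

$$
\Phi^{-1}(z)=G(z):=1-\mathbb Ee^{-zW}.
$$

Let $F$ be the distribution function of $V$, and let $F_u(t):=\mathbb P(V\le t,\Delta=1)$ and $F_c:=F-F_u$. Define $H$ and $H_c$ in the same way for the reference sample. Hats on these five functions denote their empirical versions. Fix constants $0<\kappa<b<1-3\kappa$.

**Assumption 2.** *We have $F(1)\le b-\kappa$. On the set $\{t:F(t)\le b+\kappa\}$,*

$$
dF_c\ge\kappa\,dF,\qquad dH_c\ge\kappa\,dH,\qquad H\le(1-\kappa)F.
$$

*For $0<y\le b+\kappa$, we have $\rho(y)\le\kappa^{-1}$ and $y\rho'(y)\le\kappa^{-3}$.*

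Thus the interval of estimation $[0,1]$ avoids the right tail, censoring acts from time zero, and reference subjects stay longer under observation. For a frailty model the last inequality follows from the one before it. Indeed, with $z=\Phi(y)\ge y$ we have $\rho'(y)=\rho^3(y)|G''(z)|$ and $z|G''(z)|\le1$.

We consider two kinds of classes $\mathcal W$ of positive frailties with $\mathbb EW=1$.

| Class | Restriction | Parameters | Rate $r_N$ |
|---|---|---|---|
| Polynomial | $\mathbb EW^{1+s}\le M$ | $s>0,\ M>1$ | $N^{-s/(2s+1)}$ |
| Exponential | $\mathbb E\exp(aW^\gamma)\le M$ | $0<\gamma\le1,\ a>0,\ M>e^a$ | $(\ln N)^{(1+\gamma)/(2\gamma)}N^{-1/2}$ |

Let $\mathcal M(\mathcal W)$ be the set of models that satisfy Assumptions 1 and 2 with a frailty from $\mathcal W$.

**Theorem 1.** *For each of these classes, as $N\to\infty$,*

$$
\inf_{\tilde S}\ \sup_{\mathcal M(\mathcal W)}\mathbb E\sup_{t\in[0,1]}|\tilde S(t)-S^T(t)|^2\asymp r_N^2.\tag{3}
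$$

*The lower bound holds even if the reference sample is known to be direct. With $N=n$, it also holds for the oracle who knows $F^C$.*

In particular, an ordinary exponential moment gives the rate $\ln N/\sqrt N$, and the logarithm cannot be removed. The least favorable models in the proof converge to independence.

The estimator rests on the copula-graphic identities (cf. [16])

$$
\rho(F)\,dF_u=d\Phi(F^T),\qquad \rho(F)\,dF_c=d\Phi(F^C)=\rho(H)\,dH_c.\tag{4}
$$

The second is a linear equation for $\rho$ with observable coefficients. It links $\rho$ at $F(t)$ to $\rho$ at the smaller point $H(t)$. Repeating this link leads to zero, where $\rho$ is known. Hence the whole survival curve depends on the earliest observations.

Choose a degree $k\ge1$ and a large integer constant $M_0$. Set

$$
K:=M_0k^2,\qquad m:=\lfloor bn/K\rfloor,\qquad \delta:=m/n,\qquad b_n:=K\delta .
$$

For $1\le i<K$, use the order statistics of the main sample to define the windows

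$$
I_i:=\big(V_{(im)},V_{((i+l_i)m)}\big],\qquad l_i:=\lceil\iota_i^{1/4}\rceil,\qquad \iota_i:=\min(i,K-i).
$$

For a function $p$ put

$$
R_i(p):=\int_{I_i}p(\hat F)\,d\hat F_c-\int_{I_i}p(\hat H)\,d\hat H_c,\qquad
D(p):=\max_{1\le i<K}\frac{|R_i(p)|}{l_i^{3/4}\delta}.
$$

Let $\hat p$ minimize $D$ over polynomials of degree at most $k$ with $p(0)=1$. This is a linear program. Ties are broken by the Euclidean norm of the coefficients.

Let $\hat\rho(y)$ be the projection of $\hat p(\min(y,b_n))$ onto $[1,\kappa^{-1}]$, and let $\hat\Phi(y):=\int_0^y\hat\rho$. Define

$$
\hat F^T(t):=\min\Big\{1,\ \hat\Phi^{-1}\Big(\int_0^t\hat\rho(\hat F)\,d\hat F_u\Big)\Big\},\qquad \hat S^T:=1-\hat F^T .\tag{5}
$$

The bias is measured by

$$
E_k(\rho):=\min_{\deg p\le k}\ \max_{0\le y\le b}(1+k^2y)|\rho(y)-p(y)|.
$$

**Theorem 2.** *There are constants $M_0,N_0,B$, depending only on $(b,\kappa)$, with the following property. If Assumptions 1 and 2 hold, $N\ge N_0$, and $K\le N/\ln^2N$, then*

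$$
\mathbb E\sup_{[0,b_n]}|\hat\rho-\rho|^2+\mathbb E\sup_{[0,1]}|\hat S^T-S^T|^2\le B\,[k^2/N+E_k^2(\rho)].\tag{6}
$$

*Take $k=\lceil N^{1/(4s+2)}\rceil$ for a polynomial class. Take $k=\lceil B_1(\ln N)^{(1+\gamma)/(2\gamma)}\rceil$, with a sufficiently large constant $B_1$, for an exponential class. Then the right side of (6) is $O(r_N^2)$ uniformly over $\mathcal M(\mathcal W)$.*

Inequality (6) does not require a frailty representation, so it also covers negatively dependent Archimedean models.

## 3. DENSITY ESTIMATION

### 3.1. Literature Review

Sharp constants for the mean integrated squared error (MISE) originate with Pinsker [15]. For independent censoring they were found by Efromovich [6, 7], and the coefficient of difficulty is $\int_0^1f^T/S^C$. We follow the same scheme. We use a van Trees lower bound in the spirit of [2] and a polynomial boundary correction in the spirit of [5]. What allows the dependence to be unknown is Theorem 2. In contrast to [7], our interval $[0,1]$ ends before the support of $T$ does.

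### 3.2. Asymptotic Theory and Methodology

Fix an integer $\alpha\ge1$ and a number $Q>0$. Let the anchor $f_0$ be positive on $[0,1]$ and have a square integrable weak derivative of order $\alpha$. Set

$$
\mathcal F:=\Big\{f_0+g:\ \int_0^1[g^{(\alpha)}]^2\le Q,\ \ |g|\le f_0/2\Big\}.
$$

Let $\mathcal M(\mathcal W,\mathcal F)$ consist of the models in $\mathcal M(\mathcal W)$ for which $T$ has a density $f^T\in\mathcal F$ on $[0,1]$. Write $\mathrm{MISE}(\tilde f):=\mathbb E\int_0^1(\tilde f-f^T)^2$, and define

$$
w:=\frac{\rho(F)}{\rho(F^T)},\qquad d:=\int_0^1f^Tw,\qquad
P:=[Q(2\alpha+1)]^{\frac1{2\alpha+1}}\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{\frac{2\alpha}{2\alpha+1}} .
$$

By (4), $f^T\,dt=w\,dF_u$. Under independence $w=1/S^C$, so $d$ is the coefficient of difficulty of [7].

**Theorem 3.** *(i) Fix a model in $\mathcal M(\mathcal W)$ with $f^T=f_0$ on $[0,1]$ that also satisfies Assumption 2 with some $\kappa'>\kappa$. Let $\mathcal M_0$ consist of the models in $\mathcal M(\mathcal W,\mathcal F)$ with the same generator, censoring distribution, and reference distribution. Then*

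$$
\inf_{\tilde f}\sup_{\mathcal M_0}\,(n/d)^{2\alpha/(2\alpha+1)}\,\mathrm{MISE}(\tilde f)\ge P(1+o(1)).\tag{7}
$$

*(ii) If $\mathcal W$ is an exponential class and $\int_0^1f_0<2(b-\kappa)/3$, then for some $c>0$ and all large $N$,*

$$
\inf_{\tilde f}\sup_{\mathcal M(\mathcal W,\mathcal F)}\mathrm{MISE}(\tilde f)\ge c\,[n^{-2\alpha/(2\alpha+1)}+r_N^2].\tag{8}
$$

We now define an estimator that attains both bounds. Compute (5) from the reference sample and the first $n_1:=\lceil n/\ln n\rceil$ main observations, with $k$ chosen as in Theorem 2 for these sample sizes. From this pilot form

$$
\hat w:=\hat\rho(\hat F)/\hat\rho(\hat F^T).
$$

Let $\hat d$ be the projection of $\int_0^1\hat w^2d\hat F_u$ onto $[\frac12\int_0^1f_0,\ \kappa^{-1}]$, and set

$$
J:=\big[(n/\hat d)\,Q\pi^{-2\alpha}(\alpha+1)(2\alpha+1)/\alpha\big]^{1/(2\alpha+1)}.\tag{9}
$$

Let $L$ be the operator on $L_2[0,1]$ that multiplies $e^{2\pi\mathrm ijt}$ by $\mu_j$. Here $\mu_j:=1$ for $|j|\le\ln n$, and $\mu_j:=(1-(2|j|/J)^\alpha)_+$ otherwise. Let $\Pi$ be the orthogonal projection onto $\{(I-L)p:\deg p\le\alpha\}$. The operator $\mathcal A:=L+\Pi(I-L)$ has finite rank and a continuous kernel $\mathcal A(t,v)$. Put

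$$
\hat f(t):=\frac1{n-n_1}\sum_{l>n_1}\Delta_lI(V_l\le1)\,\hat w(V_l)\,\mathcal A(t,V_l).
$$

**Theorem 4.** *Let $\mathcal W$ be an exponential class, or a polynomial class with $s>\alpha$. There is a constant $B$ such that, uniformly over $\mathcal M(\mathcal W,\mathcal F)$ as $N\to\infty$,*

$$
[\mathrm{MISE}(\hat f)]^{1/2}\le(1+o(1))\,P^{1/2}(d/n)^{\alpha/(2\alpha+1)}+Br_N .\tag{10}
$$

For an exponential class, the critical size of the reference sample is therefore

$$
n^{2\alpha/(2\alpha+1)}(\ln n)^{(1+\gamma)/\gamma}.
$$

If $n_*$ is of larger order, $\hat f$ attains the sharp constant (7) without knowing the frailty or censoring distributions. If $n_*$ is of smaller order and the anchor is as in Theorem 3(ii), no estimator attains even the classical rate.

For a polynomial class with $s>\alpha$, the sharp constant is attained once $n_*$ is of larger order than $n^{\alpha(2s+1)/[s(2\alpha+1)]}$. This size is again $o(n)$.

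## 4. PROOFS

The letters $B$ and $c$ denote positive constants that depend only on the fixed parameters, and $x\lesssim y$ means $x\le By$.

**Proof of (4).** Put $z^T:=\Phi(F^T)$, $z^C:=\Phi(F^C)$, and $G:=\Phi^{-1}$, and work where these functions are finite. By (2),

$$
\mathbb P(T>t,\,C\in dv)=G'(z^T(t)+z^C(v))\,dz^C(v).
$$

Approximate the event $\{T>C\}$ by rectangles and use continuity. This gives $dF_c=G'(z^T+z^C)\,dz^C=dz^C/\rho(F)$. Since $F=G(z^T+z^C)$, subtraction gives $dF_u=dz^T/\rho(F)$. The same argument applies to the reference pair. ∎

Both the lower and the upper bound use the following local form of Jackson's theorem.

**Lemma 1.** *Let $s\ge0$, and let a complex function $g$ on $(0,1]$ satisfy $|g^{(j)}(y)|\le B_jy^{s-j}$ for all $j\ge0$. For each $k\ge1$ there is a polynomial $p$ of degree at most $k$, real if $g$ is real, such that*

$$
|g(y)-p(y)|+y(1-y)|g'(y)-p'(y)|\lesssim k^{-2s}/(1+k^2y).
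$$

**Proof.** Set $\tilde g(\theta):=g(\sin^2(\theta/2))$. Then $|\tilde g(\theta)|\lesssim|\theta|^{2s}$ wherever it is defined, and $|\tilde g^{(j)}(\theta)|\lesssim\theta^{2s-j}$ on $(0,3\pi/2]$.

Take an even real Schwartz function $\mathcal K$ whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. The function

$$
\tilde p(\theta):=\int\tilde g(\theta-v/k)\,\mathcal K(v)\,dv
$$

is an even trigonometric polynomial of degree at most $k$. Hence $\tilde p(\theta)=p(\sin^2(\theta/2))$ for a polynomial $p$ of degree at most $k$. Also $\tilde p'(\theta)=k\int\tilde g(\theta-v/k)\mathcal K'(v)\,dv$.

For $0<\theta\le1/k$, each of $|\tilde g|$, $|\tilde p|$, $\theta|\tilde g'|$, and $\theta|\tilde p'|$ is $O(k^{-2s})$.

For $1/k<\theta\le\pi$, fix an integer $j\ge2s+3$ and expand $\tilde g$ at $\theta$ to degree $j-1$. The remainder at $\theta+x$ is $O(\theta^{2s-j}|x|^j)$. This follows from Taylor's formula if $|x|\le\theta/2$, and by bounding each term otherwise. Convolution with $\mathcal K$ reproduces polynomials, so

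$$
|\tilde g-\tilde p|+\theta|\tilde g'-\tilde p'|\lesssim k^{-2s}(k\theta)^{2s+1-j}\le k^{-2s}(k\theta)^{-2}.
$$

It remains to note that $y\asymp\theta^2$ and $dy/d\theta=\sqrt{y(1-y)}$. ∎

**Proof of Theorem 1.** The upper bound is part of Theorem 2.

For the lower bound we use models in which the conditional hazards of $C$, $T$, and $V$ are in the ratio $1:2:3$. A perturbation that is periodic in $\ln z$ with period $\ln3$ is then invisible in the data, yet it changes $S^T$. The task is to approximate such a perturbation by genuine frailties with the prescribed tails.

*Step 1. Two frailties.* The construction has parameters $k,\lambda,\varepsilon$ and a number $A=B_0^k$, where $B_0>1$ is an absolute constant fixed below. In this proof $\delta:=\lambda/k^2$. The choices in Step 2 will satisfy

$$
\lambda\lesssim1,\qquad\delta\to0,\qquad A\varepsilon(k^2+|\ln\lambda|)\to0,\qquad N\varepsilon^2\delta=c_0^2,\qquad\varepsilon\asymp r_N,\tag{11}
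$$

with a small constant $c_0$.

Let $\omega:=2\pi/\ln3$. For $z\in\mathbb C\setminus(-\infty,-\lambda]$ put $\ell:=\ln(1+z/\lambda)$ and $x:=\tanh(\ell/4)$. Then $|\operatorname{Im}\ell|<\pi$ and $|x|<1$. For $z>0$ we have $1-e^{-\ell}=4x/(1+x)^2$, and hence

$$
(z/\lambda)^{\mathrm i\omega}=e^{\mathrm i\omega\ell}[1+(1-x)^2g(x)],\qquad g(x):=\frac{[4x/(1+x)^2]^{\mathrm i\omega}-1}{(1-x)^2}.
$$

The function $g$ is analytic at one and satisfies Lemma 1 with $s=0$. Let $p$ be the resulting polynomial, and let $\bar p$ have the conjugate coefficients. Define

$$
\tilde\chi(\ell):=\frac{e^{\mathrm i\omega\ell}[1+(1-x)^2p(x)]-e^{-\mathrm i\omega\ell}[1+(1-x)^2\bar p(x)]}{2\mathrm i},\qquad\chi:=\tilde\chi-\tilde\chi(0).
$$

The polynomial $p$ is bounded on $[0,1]$ by an absolute constant. By Bernstein's growth lemma [4], $p$ and $p'$ are at most exponential in $k$ on the unit disc. Thus $|\chi'(\ell)|\le A$ on the strip $|\operatorname{Im}\ell|<\pi$, for a suitable $B_0$. Since $\chi$ is real on the real line, $|\operatorname{Im}\chi|\le A|\operatorname{Im}\ell|$.

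Set

$$
\Psi_j(z):=z\exp\{-A\varepsilon\ell+j\varepsilon\chi(\ell)\},\qquad j=0,1.
$$

If $\operatorname{Im}z>0$, then $0<\operatorname{Im}\ell<\arg z$. Consequently

$$
(1-2A\varepsilon)\arg z\le\arg\Psi_j(z)\le\arg z .
$$

A nonnegative function on $(0,\infty)$ that vanishes at zero and extends analytically to a self-map of the upper half-plane is a complete Bernstein function [17, Theorem 6.2]. It follows that $\Psi_j'$ is completely monotone and that $e^{-\Psi_j(z)}=\mathbb Ee^{-zW_j}$ for some $W_j\ge0$. We have $\mathbb EW_j=\Psi_j'(0)=1$. Also $W_j>0$ almost surely, because $\Psi_j(\infty)=\infty$.

For real $z\ge0$ we have $\Psi_j(z)\le z$. On the disc of radius $(z+\lambda)/2$ around $z$, the exponent in the definition of $\Psi_j$ varies by at most $2A\varepsilon$. So on this disc $\Psi_j$ differs from a linear function by $O(A\varepsilon(z+\lambda))$. Cauchy's inequalities give, for each fixed $r\ge2$,

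$$
|\Psi_j^{(r)}(z)|\lesssim A\varepsilon(z+\lambda)^{1-r},\qquad z\ge0.\tag{12}
$$

By (11) and (12), $\Psi_j'\to1$ uniformly on bounded intervals.

*Step 2. The frailties belong to $\mathcal W$.* We drop the index $j$ in this step.

For a polynomial class take $k=1$, $\lambda=N^{-1/(2s+1)}$, and $\varepsilon=c_0\lambda^s$. Write $\Psi'(z)=\mathbb Ee^{-zY}$ with $Y\ge0$ independent of $W$. Differentiating $e^{-\Psi}$ shows that $W+Y$ has the size-biased law of $W$. Hence $\mathbb EW^{1+s}=\mathbb E(W+Y)^s$. These moments are finite because $\Psi$ is analytic at zero. For an integer $r>s$, (12) gives

$$
\Gamma(r-s)\,\mathbb EY^s=\int_0^\infty|\Psi^{(r+1)}(z)|\,z^{r-s-1}dz\lesssim\varepsilon\lambda^{-s}=c_0 .
$$

If $s\le1$, then $\mathbb EW^{1+s}\le1+\mathbb EY^s$. If $s>1$, put $X:=(\mathbb EW^{1+s})^{1/s}\ge1$. Hölder's inequality gives $\mathbb EW^s\le X^{s-1}$, and Minkowski's inequality then gives $X\le X^{1-1/s}+(\mathbb EY^s)^{1/s}$. Thus $X^{1/s}\le1+(\mathbb EY^s)^{1/s}$. In both cases $\mathbb EW^{1+s}\le M$ when $c_0$ is small.

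For an exponential class define $R$ by $aR^\gamma=(\ln N)/20$, and take

$$
k=\Big\lfloor\frac{\ln N}{5\ln B_0}\Big\rfloor,\qquad\lambda=4aR^{\gamma-1},\qquad\varepsilon=c_0(N\delta)^{-1/2}.
$$

Then $\delta\asymp(\ln N)^{-(1+\gamma)/\gamma}$ and $A\varepsilon\le N^{-1/4}$ for large $N$, so (11) holds. By (12), $\operatorname{Var}W=|\Psi''(0)|\lesssim N^{-1/5}$.

The Laplace transform of a positive measure converges up to its first real singularity. Hence $\mathbb Ee^{\lambda W/2}=e^{-\Psi(-\lambda/2)}\lesssim1$. Moreover, $aW^\gamma\le aR^\gamma+\lambda W/4$. For each fixed $\nu>0$, the Cauchy–Schwarz and Chebyshev inequalities yield

$$
\mathbb E\{e^{aW^\gamma}I(|W-1|>\nu)\}\lesssim N^{1/20}N^{-1/10}/\nu\to0 .
$$

Therefore $\mathbb Ee^{aW^\gamma}\to e^a<M$.

*Step 3. Two models.* In model $j$, use (1) with frailty $W_j$ and with $z^C=z_j$, $z^T=2z_j$. Let the reference sample be direct. The cumulative hazards of $C$, $T$, and $V$ are $\Psi_j(z_j)$, $\Psi_j(2z_j)$, and $\Psi_j(3z_j)$. The indicator $\Delta$ is independent of $V$, and $\mathbb P(\Delta=0)=1/3$.

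Fix $\vartheta>0$ with $1-e^{-3\vartheta}<b-\kappa$, and choose $z_j$ as follows.

- If $N=n$, take $z_j(t):=\Psi_j^{-1}(\vartheta t)$. Then $F^C$ is the same in both models.
- If $N<n$, take $z_j(t):=\Psi_j^{-1}(3\vartheta t)/3$. Then the law of $(V,\Delta)$ is the same in both models.

In either case only $N$ observations have different laws under the two models.

We check Assumption 2 for large $N$. The ratio $\Psi_j(z)/\Psi_j(3z)$ tends to $1/3$ uniformly in $z$. Thus, where $F\le b+\kappa<1-2\kappa$,

$$
H\le1-\sqrt{1-F}=\frac{F}{1+\sqrt{1-F}}\le(1-\kappa)F .
$$

Next, $\rho(y)=1/[(1-y)\Psi_j'(\Phi(y))]\le\kappa^{-1}$ for $y\le b+\kappa$. Finally, $F(1)\to1-e^{-3\vartheta}$ and $\kappa<1/3$.

*Step 4. Comparison of the models.* Regard $\ell$, $x$, and $\chi$ as functions of $u=\ln z$. In this step primes on them denote derivatives in $u$. Put $\eta(u):=\delta/(\delta+e^u)$.

We have $x'=x(1-x)/(1+x)$. Also $x\asymp z/\lambda$ for $z\le\lambda$, and $(1-x)^2\asymp\lambda/z$ for $z\ge\lambda$. Lemma 1 therefore gives

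$$
\chi=\sin(\omega(u-\ln\lambda))-\tilde\chi(0)+e(u),\qquad |e|+|e'|\lesssim\frac{(1-x)^2}{1+k^2x}\lesssim\eta .\tag{13}
$$

In particular, $\chi$ and $\chi'$ are bounded by an absolute constant for real $u$.

Let $\beta_j(u):=\ln\Psi_j(e^u)=u-A\varepsilon\ell+j\varepsilon\chi$, and let $u_j(v)$ be its inverse. Then $\beta_j'\to1$ uniformly and $|\beta_0''|\le1$. It follows that $|u_1-u_0|+|u_1'-u_0'|\lesssim\varepsilon$.

For $|\sigma|\le\ln3$ set $U_{j,\sigma}(v):=\beta_j(u_j(v)+\sigma)$. Explicitly,

$$
U_{j,\sigma}=v+\sigma-A\varepsilon[\ell(u_j+\sigma)-\ell(u_j)]+j\varepsilon[\chi(u_j+\sigma)-\chi(u_j)].
$$

The first two derivatives of $\ell(u+\sigma)-\ell(u)$ are $O(\lambda/(\lambda+e^u))$, which is $O(k^2\eta(u))$. Since $A\varepsilon k^2\le1$, relation (13) yields

$$
U_{1,\sigma}-U_{0,\sigma}=\varepsilon\big[\sin(\omega(u_1+\sigma-\ln\lambda))-\sin(\omega(u_1-\ln\lambda))\big]+O(\varepsilon\eta(u_0)).\tag{14}
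$$

The derivative of the remainder in $v$ obeys the same bound.

The variable whose law differs between the models has log cumulative hazard $U_{j,\sigma}(v)$. Here $(\sigma,v)=(\ln3,\ln\vartheta t)$ if $N=n$, and $(\sigma,v)=(-\ln3,\ln3\vartheta t)$ otherwise. For these $\sigma$ the sines in (14) cancel. The hazard rates are $h_j=e^{U_{j,\sigma}}U_{j,\sigma}'/t$, so $|\ln(h_1/h_0)|\lesssim\varepsilon\eta(u_0)$.

Under model 0, let $Z$ be the value of $e^{u_0}$ at the observation. Then $\mathbb P(Z\le z)\le\Psi_0(e^\sigma z)\le3z$. The Kullback–Leibler divergence of one observation is therefore

$$
\mathbb E_0\Big\{\ln\frac{h_0}{h_1}-1+\frac{h_1}{h_0}\Big\}\lesssim\varepsilon^2\,\mathbb E_0\Big(\frac{\delta}{\delta+Z}\Big)^2\le3\varepsilon^2\delta .
$$

By (11), the total divergence is bounded.

The log cumulative hazard of $T$ is $U_{j,\sigma}(v)$ with $\sigma=\ln2$ or $\sigma=\ln(2/3)$, respectively. In neither case is $\omega\sigma$ a multiple of $2\pi$. Let $v$ run over $[\ln\vartheta-3,\ln\vartheta]$, which corresponds to times in $[0,1]$. There $u_1$ covers a full period $\ln3$, the functions $U_{j,\sigma}$ stay bounded, and $\eta(u_0)\le\delta e^{-v}\to0$.

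By (14), the two survival functions differ by at least $c\varepsilon$ somewhere on $[0,1]$. The two-point bound [22, Theorem 2.2] gives (3). ∎

**Proof of Theorem 2.** Put $h_i:=l_i\delta$ and $q:=1-\kappa/2$. For large $N$ we have $b-\kappa/2\le b_n\le b$ and $\delta\asymp1/K$. The constants in Steps 1–3 do not depend on $M_0$.

By (4), Assumption 2, and the monotonicity of $\rho$,

$$
\kappa\,dF\le dH\le\kappa^{-2}dF\quad\text{on }\{F\le b+\kappa\}.\tag{15}
$$

*Step 1. A good event.* Let $\mathcal G$ be the event on which the following hold:

- $b-\kappa<F(V_{(Km)})\le b+\kappa$;
- $F(I_i)\le2h_i$, $\hat F_c(I_i)\ge\kappa h_i/2$, and $\hat H(I_i)\le4\kappa^{-2}h_i$ for all $i$;
- $|\hat F/F-1|\le\kappa/8$ and $|\hat H/H-1|\le\kappa/8$ on $[V_{(m)},V_{(Km)}]$.

Each requirement follows from a binomial Chernoff bound. The variables $F(V_{(l)})$ are uniform order statistics, and $F(I_i)$ is distributed as the one of rank $l_im$. Given the $V_l$, the indicators are independent, and the censoring probabilities are at least $\kappa$ on the relevant range. Given the main sample, $n_*\hat H(I_i)$ is binomial, and (15) bounds its mean.

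For the last requirement, first restrict to $F(V_{(m)})\ge\delta/2$. Then apply Chernoff's bound on a geometric grid of levels above $\kappa\delta/2$, and interpolate by monotonicity. Altogether,

$$
\mathbb P(\mathcal G^c)\lesssim Ke^{-cN/K}\lesssim N^{-1}.
$$

On $\mathcal G$ we have

$$
c\hat F\le\hat H\le q\hat F\quad\text{on }[V_{(m)},V_{(Km)}].\tag{16}
$$

*Step 2. The discrepancy of the true $\rho$.* We show that

$$
\mathbb E\{D^2(\rho)I(\mathcal G)\}\lesssim K/N .\tag{17}
$$

By (4), on $\mathcal G$,

$$
\begin{aligned}
R_i(\rho)={}&\int_{I_i}\rho(F)\,d(\hat F_c-F_c)-\int_{I_i}\rho(H)\,d(\hat H_c-H_c)\\
&+\int_{I_i}[\rho(\hat F)-\rho(F)]\,d\hat F_c-\int_{I_i}[\rho(\hat H)-\rho(H)]\,d\hat H_c .
\end{aligned}
$$

We claim that each term, restricted to $\mathcal G$, has $L_{18}$-norm $O(\sqrt{h_i/N})$. For this purpose we may redefine $\rho$ to be constant beyond $b+\kappa$.

For the first term let $g_l:=(1-\Delta_l)\rho(F(V_l))$ and $\bar g:=\int_{I_i}\rho(F)\,dF_c/F(I_i)$. The term equals

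$$
n^{-1}\sum_{V_l\in I_i}(g_l-\bar g)+\bar g\,[h_i-F(I_i)].
$$

Given the endpoints of $I_i$, its $nh_i-1$ interior observations, taken in random order, are independent, and $g_l$ has mean $\bar g$. Rosenthal's inequality and the moments of uniform order statistics give the claim.

For the second term, condition on the main sample. Apply Rosenthal's inequality, using $H(I_i)\lesssim h_i$ and $n_*h_i\ge1$.

On $I_i$ the four functions $F,\hat F,H,\hat H$ are all of order $i\delta$. Since $y\rho'(y)\lesssim1$, the last two terms are at most

$$
\frac{Bh_i}{i\delta}\Big[\sup_{F\le3i\delta}|\hat F-F|+\sup_{H\le3i\delta}|\hat H-H|\Big].
$$

Each supremum has $L_{18}$-norm $O(\sqrt{i\delta/N})$. If $3i\delta\le1/2$, this follows from Doob's inequality for the martingale $(\hat F-F)/(1-F)$ and its analogue for $H$. Otherwise it follows from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality; see [19]. As $h_i\le i\delta$, the claim holds.

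Consequently,

$$
\mathbb E\{D^{18}(\rho)I(\mathcal G)\}\lesssim(N\delta)^{-9}\sum_il_i^{-9/2}\lesssim(K/N)^9\sum_{\iota\ge1}\iota^{-9/8}.
$$

This proves (17).

*Step 3. Stability.* Write $\|\cdot\|$ for the supremum norm on $[0,b_n]$, and let $\mathcal G':=\mathcal G\cap\{D(\rho)\le1\}$. We show that, if $M_0$ is large, then on $\mathcal G'$

$$
\|p\|\lesssim D(p)\quad\text{for all polynomials with }\deg p\le k\text{ and }p(0)=0 .\tag{18}
$$

Bernstein's inequality [4] states that $|p'(y)|\le k\|p\|/\sqrt{y(b_n-y)}$. Integrating it, we find that the oscillation of $p$ on $[i\delta,(i+l_i)\delta]$ is at most

$$
Bk\sqrt\delta\,l_i\,\iota_i^{-1/2}\|p\|\lesssim M_0^{-1/2}\iota_i^{-1/4}\|p\|.
$$

Let $x_i:=\hat H(V_{(im)})$. By (16), $ci\delta\le x_i\le qi\delta$. The values of $\hat H$ on $I_i$ lie in $[x_i,x_i+Bh_i]\cap[0,qb_n]$, and the same oscillation bound holds on this interval. On both intervals the oscillation of $\rho$ is $O(l_i/i)=O(\iota_i^{-3/4})$.

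Put $\varkappa_i:=\hat H_c(I_i)/\hat F_c(I_i)$ and $e:=D(p)+M_0^{-1/2}\|p\|$. For any function $g$ we have $|R_i(g)|\le h_i\iota_i^{-1/16}D(g)$. Divide $R_i(p)$ and $R_i(\rho)$ by $\hat F_c(I_i)\ge\kappa h_i/2$. For $y\in[i\delta,(i+1)\delta]$ this gives

$$
|p(y)-\varkappa_ip(x_i)|\lesssim\iota_i^{-1/16}e,\qquad|\rho(y)-\varkappa_i\rho(x_i)|\lesssim\iota_i^{-1/16}.
$$

Since $\rho\ge1$, these inequalities imply

$$
\frac{|p(y)|}{\rho(y)}\le\big(1+B\iota_i^{-1/16}\big)\frac{|p(x_i)|}{\rho(x_i)}+B\iota_i^{-1/16}e .\tag{19}
$$

Start from any $y\in[0,b_n]$. While $y\ge\delta$, set $i:=\min(\lfloor y/\delta\rfloor,K-1)$ and replace $y$ by $x_i$. The successive indices are positive integers with $i_{j+1}\le qi_j$. All of them except possibly the first satisfy $\iota_{i_j}\ge(1-q)i_j$. Summing backwards from the last index shows that

$$
\sum_j\iota_{i_j}^{-1/16}\lesssim1,
$$

whatever the number of steps.

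At the terminal point $y<\delta$, the condition $p(0)=0$ and Bernstein's inequality give $|p(y)|\lesssim M_0^{-1/2}\|p\|$. Iterating (19) and using $\rho\le\kappa^{-1}$, we obtain

$$
\|p\|\le B\big[D(p)+M_0^{-1/2}\|p\|\big].
$$

Fixing $M_0\ge4B^2$ proves (18).

*Step 4. Proof of (6).* All errors are bounded, so we may assume that $E_k:=E_k(\rho)\le1/2$. Let $p_k$ attain $E_k$. By (16) and $k^2\delta\asymp1$, on $\mathcal G$ we have $|R_i(\rho-p_k)|\lesssim h_iE_k/i$. Hence $D(\rho-p_k)\lesssim E_k$.

Put $p^*:=p_k/p_k(0)$, so that $\|p^*-\rho\|\lesssim E_k$. The functional $D$ is a seminorm and $\hat p$ minimizes it. Therefore

$$
D(\hat p-p^*)\le2D(p^*)\lesssim D(\rho)+E_k .
$$

By (18), $\|\hat\rho-\rho\|\lesssim D(\rho)+E_k$ on $\mathcal G'$. By Step 1 and (17), the complement of $\mathcal G'$ has probability $O(K/N)$. This bounds the first term of (6).

On $\mathcal G$ we have $\hat F(1)\le b_n$. By (4), for $t\le1$,

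$$
\Big|\int_0^t\hat\rho(\hat F)\,d\hat F_u-\Phi(F^T(t))\Big|\le\|\hat\rho-\rho\|+\int_0^1|\rho(\hat F)-\rho(F)|\,d\hat F+\Big|\int_0^t\rho(F)\,d(\hat F_u-F_u)\Big| .
$$

Let $e_n:=\sup|\hat F-F|$, and extend $\rho$ by constants outside $[0,b+\kappa]$. By monotonicity, the middle term is at most

$$
n^{-1}\sum_l[\rho(l/n+e_n)-\rho(l/n-e_n)]\lesssim e_n+n^{-1}.
$$

Integration by parts bounds the last term by $B\sup|\hat F_u-F_u|$. By the DKW inequality, both bounds have second moment $O(1/n)$. Finally, $\hat\Phi'\ge1$, and $|\hat\Phi-\Phi|\le\|\hat\rho-\rho\|$ on $[0,b_n]$. This proves (6).

*Step 5. Polynomial classes.* Recall that $G=\Phi^{-1}$. For $y\in(0,b]$ put $z=\Phi(y)\asymp y$. Then $G'(z)\ge\kappa$ and

$$
|G^{(j+1)}(z)|=\mathbb E\{W^{j+1}e^{-zW}\}\lesssim z^{-(j-s)_+}.
$$

The $j$th derivative of $\rho=1/G'(\Phi)$ is a linear combination of products $(G')^{-r}\prod_\nu G^{(j_\nu+1)}$ with $j_\nu\ge1$ and $\sum_\nu j_\nu=j$. Hence $|\rho^{(j)}(y)|\lesssim y^{-(j-s)_+}$.

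Subtract from $\rho$ its Taylor polynomial at zero of degree $\lceil s\rceil-1$. After rescaling $[0,b]$ to $[0,1]$, the remainder satisfies the hypothesis of Lemma 1. Thus $E_k\lesssim k^{-2s}$ for $k\ge s$, and the stated $k$ gives the rate.

*Step 6. Exponential classes.* Define $R$ by $aR^\gamma=4\ln N$, and put $\lambda:=aR^{\gamma-1}/2$. Let

$$
G_R(z):=1-\mathbb Ee^{-z\min(W,R)},\qquad\rho_R:=(G_R^{-1})'.
$$

For $z\ge0$ we have $|G-G_R|+|G'-G_R'|\lesssim\mathbb E\{WI(W>R)\}\lesssim N^{-2}$. Moreover, $G'\ge\kappa$ on $[0,\Phi(b+\kappa)]$ and $|G''|\lesssim1$. Hence $|\rho-\rho_R|\lesssim N^{-2}$ on $[0,b]$.

The function $G_R$ is entire. For $\operatorname{Re}z\ge-\lambda$,

$$
|G_R''(z)|\le\mathbb E\{W^2e^{aW^\gamma/2}\}\lesssim1 .
$$

Let $y\in[0,b]$ and $z_y:=G_R^{-1}(y)\ge y$. We have $G_R'(z_y)\ge\kappa/2$. For small $c$, it follows that $|G_R'-G_R'(z_y)|\le G_R'(z_y)/2$ on the disc of radius $c(y+\lambda)$ around $z_y$.

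By the inverse function theorem, $\rho_R$ extends analytically to the disc of radius $c\kappa(y+\lambda)/4$ around $y$, where it is bounded by $4/\kappa$. These extensions agree on overlaps because they agree on $[0,b]$.

For $y=b\sin^2(\theta/2)$ and $|\tau|\le1$ we have

$$
|b\sin^2((\theta+\mathrm i\tau)/2)-y|\lesssim|\tau|\sqrt y+\tau^2 .
$$

Thus $\rho_R(b\sin^2(\theta/2))$ is analytic and bounded in a strip of half-width $\tau_0\asymp\sqrt\lambda$. Its $j$th Fourier coefficient is $O(e^{-j\tau_0})$. Truncating the cosine series gives

$$
E_k\lesssim k^2\big(N^{-2}+\tau_0^{-1}e^{-k\tau_0}\big).
$$

Now $\tau_0\asymp(\ln N)^{-(1-\gamma)/(2\gamma)}$. For large $B_1$, the stated $k$ satisfies $k\tau_0\ge2\ln N$. Then $E_k\lesssim N^{-1}$ and $k^2/N\asymp r_N^2$. ∎

**Proof of Theorem 3.** *(i)* Let $w$ and $d$ refer to the fixed model, and define $J$ by (9) with $d$ in place of $\hat d$. Fix a small $\nu>0$. Choose a smooth function $\phi$, compactly supported in $(0,1)$, with $\phi^2\le f_0w/d$ and $\int\phi^2\ge1-\nu$. Constants may depend on $\nu$ and $\phi$.

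For $\nu J\le j\le(1-\nu)J$ set

$$
e_j(t):=\frac{[\sqrt2\,\phi(t)\sin(\pi jt)]'}{\pi j},\qquad\tau_j^2:=(1-\nu)\frac dn\big[(J/j)^\alpha-1\big].
$$

Put $f^T=f_0+g_\xi$ on $[0,1]$, where $g_\xi:=\sum_j\xi_je_j$ and $\xi_j:=\tau_j\zeta_j$. The $\zeta_j$ are independent. They have a common smooth symmetric density supported on a bounded interval, with variance one and Fisher information at most $1+\nu$.

Since $\int_0^1g_\xi=0$, the distribution beyond time one can be left unchanged. Also $\sup|g_\xi|\lesssim J/\sqrt n\to0$. Hence $F$, $w$, $d$, and the measure $d\Phi(F^T)$ change only by factors $1+o(1)$. Assumption 2 therefore continues to hold with $\kappa$.

By Leibniz's rule and orthogonality, $\int[g_\xi^{(\alpha)}]^2$ is a quadratic form in $\zeta$ with operator norm $O(J^{2\alpha}/n)=O(1/J)$. Its variance is therefore $O(1/J)$. Its mean is

$$
(1+o(1))\int\phi^2\,\sum_j\tau_j^2(\pi j)^{2\alpha}\le(1-\nu+o(1))\,Q .
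$$

So the prior probability of $\mathcal M_0$ tends to one.

By (4), the likelihood of one observation is $f^T\rho(F^T)/\rho(F)$ with respect to $dt$ if $\Delta=1$. It is $\rho(F^C)/\rho(F)$ with respect to $dF^C$ if $\Delta=0$. For a unit vector $x$ we have $\sup_t|\int_0^tg_x|\lesssim J^{-1/2}$. On the support of $\phi$, the functions $\rho'(F^T)$ and $\rho'(F)$ are bounded. The score in direction $x$ is therefore

$$
\Delta\,g_x(V)/f^T(V)+O(J^{-1/2}).
$$

Its second moment is

$$
\int_0^1\frac{\phi^2(t)}{f_0(t)w(t)}\Big[\sum_jx_j\sqrt2\cos(\pi jt)\Big]^2dt+o(1)\le\frac{1+o(1)}d,
$$

uniformly in $x$ and $\xi$.

Project any $\tilde f-f_0$ onto the compact convex set of possible $g_\xi$. This gives $g_{\tilde\xi}$ and does not increase the loss, which is now always $O(J/n)$. The part of the prior outside $\mathcal M_0$ thus contributes only $o(J/n)$ to the Bayes risk.

The matrix van Trees inequality [9, 10] bounds $\mathbb E(\tilde\xi-\xi)(\tilde\xi-\xi)^\top$ from below by the inverse of the sum of the mean sample information and the prior information. For large $n$, the Bayes risk is therefore at least

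$$
\sum_j\frac{\int e_j^2}{(1+\nu)(n/d+\tau_j^{-2})}\ge(1+o(1))\frac{(1-\nu)^2}{1+\nu}\,\frac{dJ}n\int_\nu^{1-\nu}(1-x^\alpha)\,dx .
$$

Let $n\to\infty$ and then $\nu\to0$. Since $(dJ/n)\,\alpha/(\alpha+1)=P(d/n)^{2\alpha/(2\alpha+1)}$, we obtain (7).

*(ii)* Let $\Lambda(t):=-\ln(1-\int_0^tf_0)$ on $[0,1]$, and extend it continuously and strictly increasingly to infinity. The assumption on $f_0$ gives $1-e^{-3\Lambda(1)/2}<b-\kappa$.

Take independent $T$ and $C$ with cumulative hazards $\Lambda$ and $\Lambda/2$, and a direct reference sample. The checks in Step 3 of the proof of Theorem 1 show that this model satisfies the hypothesis of (i). This gives the first term of (8). That term dominates if $N=n$, so assume $N<n$.

Use the second pair of models from Step 3 of the proof of Theorem 1, with $3\vartheta t$ replaced by $\Psi_0(\frac32\Psi_0^{-1}(\Lambda(t)))$. This common change of time preserves the divergence. The separation argument and the verification of Assumption 2 also remain valid, because the new clock tends to $3\Lambda(1)/2$ at $t=1$.

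In model 0 we now have $f^T=f_0$. In model 1 the cumulative hazard of $T$ is $\Xi(\Lambda)$, where

$$
\Xi(x):=\Psi_1\Big(\tfrac23\,\Psi_1^{-1}\big(\Psi_0(\tfrac32\Psi_0^{-1}(x))\big)\Big).
$$

Here $A\varepsilon\le N^{-1/4}$, while $1/\lambda$ is at most a power of $\ln N$. By (12), both $\Psi_j$ tend to the identity with all derivatives on bounded intervals, and hence so does $\Xi$. The density in model 1 therefore belongs to $\mathcal F$ for large $N$.

The $L_2$-distance between the two densities is at least the uniform distance between their survival functions on $[0,1]$, which is at least $cr_N$. The two-point bound completes the proof. ∎

**Proof of Theorem 4.** For the stated classes $\rho'\le\kappa^{-3}\mathbb EW^2\lesssim1$ on $(0,b+\kappa]$. Put

$$
X:=\sup_{[0,1]}|\hat w-w|+|\hat d-d|.
$$

Theorem 2, the DKW inequality, and the identity $d=\int_0^1w^2dF_u$ give $\mathbb EX^2\lesssim r_{n_1}^2+r_N^2$. Also $r_{n_1}=o(n^{-\alpha/(2\alpha+1)})$.

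Condition on the pilot. The mean of $\hat f$ is $\mathcal A(f^T\hat w/w)$, and $I-\mathcal A=(I-\Pi)(I-L)$. So $\mathcal A$ has norm at most two and reproduces polynomials of degree at most $\alpha$.

Any $g$ with $\int[g^{(\alpha)}]^2\le Q$ is the sum of such a polynomial and a periodic function $g^\circ$ whose derivative of order $\alpha$ is $g^{(\alpha)}-\int_0^1g^{(\alpha)}$. By Parseval's identity, $\|(I-L)g^\circ\|_2\le Q^{1/2}(\pi J)^{-\alpha}$. The corresponding term for $f_0$ is $o(J^{-\alpha})$, because only frequencies $|j|>\ln n$ contribute. Thus the conditional bias has norm at most

$$
(1+o(1))\,Q^{1/2}(\pi J)^{-\alpha}+BX .
$$

For every $v$, the kernel of $L$ satisfies

$$
\int_0^1|L(t,v)|^2dt=\sum_j\mu_j^2=(1+o(1))\frac{2\alpha^2J}{(\alpha+1)(2\alpha+1)} .
$$

The operator $\Pi(I-L)$ has squared Hilbert–Schmidt norm at most $\alpha+1$. The measure $\hat w^2dF_u$ has a bounded density on $[0,1]$ and mass $d+O(X)$. Hence the conditional integrated variance is at most

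$$
(1+o(1))(d+BX)\,\frac Jn\,\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)} .
$$

If $\hat d=d$, then (9) gives

$$
Q(\pi J)^{-2\alpha}+\frac{dJ}n\,\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}=P(d/n)^{2\alpha/(2\alpha+1)} .
$$

Both $d$ and $\hat d$ lie in a fixed compact subinterval of $(0,\infty)$, so using $\hat d$ changes this expression by a factor $1+O(X)$. The square root of the conditional MISE is therefore at most

$$
(1+o(1))P^{1/2}(d/n)^{\alpha/(2\alpha+1)}+BX .
$$

Minkowski's inequality gives (10). ∎

## 5. CONCLUSIONS

Under independence, censored observations add nothing at first order to the oracle's estimate of the density. Under a shared frailty they have a different task. Together with a reference sample, they determine the weights that the uncensored observations should receive.

Under Assumptions 1 and 2, the cost for the survival function is a power of $N$ for polynomial classes and a power of $\ln N$ for exponential classes. Under the conditions of Theorem 4, this cost can be absorbed by the error of density estimation with a reference sample of size $o(n)$. This gives a new reason to follow the recommendation of [7] and collect extra censoring times.

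Several questions remain open.

1. The estimators are tuned using the parameters of the classes, and the constant $M_0$ has not been optimized. Adaptation and small-sample performance are not studied here.
2. Assumption 2 excludes the right tail and designs with an initial period free of censoring.
3. The minimax MISE for polynomial classes with $s\le\alpha$ is not determined.
4. The corresponding sharp theory for nonparametric regression is not treated.
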